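# AN ELEMENTARY PROOF OF THE KM-STATIONARITY CONDITIONS IN PESSIMISTIC BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Mordukhovich and Zemkoho proved that local solutions of smooth pessimistic bilevel programs are KM-stationary. They assume Mangasarian-Fromovitz regularity at both levels, inner semicompactness of the worst-case response map, calmness of the value function constraint, and a subdifferential qualification condition. Their argument rests on a coderivative-based sensitivity theory for two-level value functions. We give a short, self-contained proof of the full theorem that avoids this theory. One linearization lemma yields an exact penalty at the reference parameter, and a separation argument then produces the multipliers. The same proof shows that the subdifferential qualification condition can be dropped when the lower-level multipliers are unique or the lower-level constraints do not involve the leader's variable. It also shows that one convex combination suffices in place of two.

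**Keywords:** pessimistic bilevel programs; optimality conditions; value functions; exact penalization; theorems of the alternative

**Mathematics Subject Classification:** 90C26; 90C31; 90C46; 90C47

## 1 Introduction

A pessimistic bilevel program is the problem

$$(P_p)\qquad \min_{x\in X}\ \varphi_p(x):=\max_y\{F(x,y)\mid y\in S(x)\},$$

in which a leader guards against the worst optimal response of a follower. The follower's optimal value and optimal responses are

$$\varphi(x):=\inf_y\{f(x,y)\mid y\in K(x)\},\qquad S(x):=\{y\in K(x)\mid f(x,y)\le\varphi(x)\},$$

and the feasible sets of the two players are

$$X:=\{x\in\mathbb R^n\mid G(x)\le0\},\qquad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0\}.$$

The functions $F,f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ and $G:\mathbb R^n\to\mathbb R^k$ are continuously differentiable. No convexity is assumed.

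Dempe, Mordukhovich and Zemkoho [3, Theorem 3.1] derived necessary optimality conditions for $(P_p)$, which they call KM-stationarity conditions. The main work in their proof is done by [2, Theorem 5.9], which gives the local Lipschitz continuity of $-\varphi_p$ and an estimate of its limiting subdifferential. The extension to nonsmooth data in [4] takes the same route, and we know of no other proof. This route uses:

- subdifferential estimates and Lipschitz criteria for marginal functions, applied at both levels;
- normal cone formulas for calm constraint systems;
- the coderivative criterion for the Lipschitz-like property of $S$;
- the symmetry of the convexified subdifferential.

Stein and Zemkoho [8] have recently obtained optimality conditions of a different kind, from a reformulation based on Wolfe duality under convexity assumptions.

In this paper we prove [3, Theorem 3.1] without any of the four tools just listed. Rather than study $\varphi_p$ on a neighborhood of the solution $\bar x$, we move responses at nearby parameters back into $K(\bar x)$ by a linear step. Doing this once shows that the follower's optimality gap is an exact penalty at the single parameter $\bar x$. Doing it again rules out a separating hyperplane, which gives the multipliers. Beyond calculus, we use only the Karush-Kuhn-Tucker (KKT) theorem, convex separation, and the theorems of Carathéodory and Rademacher. The last of these serves only to translate one hypothesis of [3] into a statement about Lagrange multipliers.

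The ingredients have well-known sources. The linear step is the device behind the bounds of Gauvin and Dubeau [5] on directional derivatives of marginal functions. Exact penalization of the optimality gap goes back to Ye and Zhu [10] in the optimistic case, and our proof of exactness follows the familiar descent argument for error bounds. For pessimistic programs, related penalties occur in Molodtsov's method (see [7]), in the linear case [1], and in recent algorithms [9]. The final separation is standard in minimax and semi-infinite programming; see [6] for Fritz John conditions with parameter-dependent index sets. Our contribution is to derive the exact penalty directly from the hypotheses of [3] and to show that it can replace the sensitivity analysis of $\varphi_p$.

Section 2 contains the definitions and two short lemmas. Section 3 states and proves the theorem, and Section 4 comments on its scope.

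As in [3], it is a standing assumption that

$$S_p(x):=\arg\max_y\{F(x,y)\mid y\in S(x)\}\ne\emptyset\quad\text{for all }x\in X.$$

This mapping is also denoted by $S_{op}$ in [3]. We write $\mathbb B$ for the closed Euclidean unit ball.

## 2 Tools of Nonlinear Programming

A set-valued mapping $\Psi$ is *inner semicompact* at $\bar x$ if, whenever $x_j\to\bar x$ and $\Psi(x_j)\neq\emptyset$, some selection $y_j\in\Psi(x_j)$ has a convergent subsequence. It is *calm* at $(\bar u,\bar z)\in\operatorname{gph}\Psi$ if there are $\ell>0$ and a neighborhood $V$ of $\bar z$ with

$$\Psi(u)\cap V\subset\Psi(\bar u)+\ell\|u-\bar u\|\mathbb B\quad\text{for all }u\text{ near }\bar u.$$

The *limiting subdifferential* $\partial\psi(\bar x)$ consists of the limits of Fréchet subgradients of $\psi$ at points $x_j\to\bar x$ with $\psi(x_j)\to\psi(\bar x)$. We need only that it contains the limits of gradients along such sequences.

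Separating an affine subspace from the open negative orthant gives the following Gordan-type alternative:

$$Ae+b<0\ \text{ has no solution }e\quad\Longleftrightarrow\quad\exists\,\mu\ge0,\ \mu\neq0:\ A^\top\mu=0,\ b^\top\mu\ge0. \tag{2.1}$$

Fix $\bar x\in X$. This point is *upper-level regular* if the relations $\alpha\ge0$, $\alpha^\top G(\bar x)=0$, $\nabla G(\bar x)^\top\alpha=0$ force $\alpha=0$. In that case (2.1) provides a solution $d^0$ of

$$\langle\nabla G_i(\bar x),d\rangle<0\quad\text{for all }i\text{ with }G_i(\bar x)=0. \tag{2.2}$$

Every solution $d$ of (2.2) satisfies $\bar x+td\in\operatorname{int}X$ for small $t>0$.

For $y\in K(\bar x)$, the pair $(\bar x,y)$ is *lower-level regular* if the relations $u\ge0$, $u^\top g(\bar x,y)=0$, $\nabla_yg(\bar x,y)^\top u=0$ force $u=0$. Given a $C^1$ function $h$ of $(x,y)$, put

$$\begin{aligned}
\Lambda_h(y)&:=\{u\ge0\mid u^\top g(\bar x,y)=0,\ \nabla_yh(\bar x,y)+\nabla_yg(\bar x,y)^\top u=0\},\\
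D_h(y)&:=\{\nabla_xh(\bar x,y)+\nabla_xg(\bar x,y)^\top u\mid u\in\Lambda_h(y)\}.
\end{aligned}$$

We use two textbook facts.

**(F1)** If $y$ is a local minimizer of $h(\bar x,\cdot)$ on $K(\bar x)$ and $(\bar x,y)$ is lower-level regular, then $\Lambda_h(y)\ne\emptyset$. This is the KKT theorem.

**(F2)** If $Y\subset K(\bar x)$ is compact and $(\bar x,y)$ is lower-level regular for all $y\in Y$, then $\{(y,u)\mid y\in Y,\ u\in\Lambda_h(y)\}$ is compact. Indeed, this set is closed, and normalizing an unbounded sequence of multipliers would contradict regularity in the limit.

The next lemma drives the whole proof.

**Lemma 2.1 (linear step).** *Let $(\bar x,y)$ be lower-level regular, let $h$ be $C^1$, and let $d\in\mathbb R^n$ and $c\in\mathbb R$ satisfy $\langle\xi,d\rangle<c$ for all $\xi\in D_h(y)$. Then there is $e\in\mathbb R^m$ with the following property. If $(x_j,y_j)\to(\bar x,y)$ with $y_j\in K(x_j)$, $t_j\to0^+$ and $d_j\to d$, then for all large $j$*

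$$y_j+t_je\in K(x_j+t_jd_j)\quad\text{and}\quad h(x_j+t_jd_j,\,y_j+t_je)<h(x_j,y_j)+ct_j.$$

**Proof.** Let $I:=\{i\mid g_i(\bar x,y)=0\}$. We claim that some $e$ satisfies

$$\langle\nabla h(\bar x,y),(d,e)\rangle<c,\qquad\langle\nabla g_i(\bar x,y),(d,e)\rangle<0\quad(i\in I).$$

Otherwise (2.1) gives a nonzero $(u_0,u)\ge0$, with $u_i=0$ for $i\in\{1,\dots,p\}\setminus I$, such that at $(\bar x,y)$

$$u_0\nabla_yh+\nabla_yg^\top u=0,\qquad\langle u_0\nabla_xh+\nabla_xg^\top u,\,d\rangle\ge u_0c.$$

Regularity forces $u_0>0$. Then $u/u_0\in\Lambda_h(y)$, and the inequality contradicts the hypothesis on $c$. This proves the claim.

By the mean value theorem, every $C^1$ function $\psi$ satisfies

$$\psi(x_j+t_jd_j,\,y_j+t_je)=\psi(x_j,y_j)+t_j\langle\nabla\psi(\bar x,y),(d,e)\rangle+o(t_j).$$

Apply this to $h$ and to $g_i$ for $i\in I$. The remaining constraints stay negative by continuity. □

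**Lemma 2.2 (limits of lower-level solutions).** *Assume lower-level regularity at all points of $\{\bar x\}\times S(\bar x)$, and let $(x_j,y_j)\to(\bar x,y)$ with $y_j\in S(x_j)$. Then $y\in S(\bar x)$. Moreover, for every sequence $x_j'\to\bar x$ there is $c\in\mathbb R$ such that*

$$\varphi(x_j')\le\varphi(x_j)+c\|x_j'-x_j\|\quad\text{for all large }j. \tag{2.3}$$

**Proof.** We first prove (2.3) when $y\in S(\bar x)$. If it fails, then along a subsequence $x_j'=x_j+t_jd_j$ with $t_j\to0^+$, unit vectors $d_j\to d$, and $(\varphi(x_j')-\varphi(x_j))/t_j\to\infty$. Since $D_f(y)$ is bounded by (F2), this contradicts Lemma 2.1 with $h=f$ and $c$ large.

It remains to show that $y\in S(\bar x)$ always holds. Apply the case just proved to a constant sequence $(\bar x,y^0)$ with $y^0\in S(\bar x)$, with $x_j$ in the role of $x_j'$. This gives $f(\bar x,y)=\lim\varphi(x_j)\le\varphi(\bar x)$. Also $y\in K(\bar x)$ by continuity. □

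## 3 Exact Penalty Approach to Pessimistic Bilevel Programs

The two qualification conditions imposed in [3] at a point $(\bar x,y)\in\operatorname{gph}S$ are the following.

$(A_1^o)$ The mapping $\Xi(\vartheta):=\{(x,z)\mid g(x,z)\le0,\ f(x,z)-\varphi(x)\le\vartheta\}$ is calm at $(0,\bar x,y)$.

$(A_2^o)$ If $\lambda\ge0$, $\beta\ge0$, $\beta^\top g(\bar x,y)=0$ and $\lambda\nabla_yf(\bar x,y)+\nabla_yg(\bar x,y)^\top\beta=0$, then

$$\lambda x^*=-\lambda\nabla_xf(\bar x,y)-\nabla_xg(\bar x,y)^\top\beta\quad\text{for all }x^*\in\partial(-\varphi)(\bar x).$$

Note that $\Xi(0)=\operatorname{gph}S$. We use $(A_2^o)$ only to obtain a simpler condition:

$(B)$ The set $D_f(y)$ is a singleton.

At a lower-level regular point, $(B)$ holds automatically if the lower-level multiplier is unique or if $g$ does not depend on $x$.

With $(A_2^o)$ as its hypothesis and without its last sentence, the next result is exactly [3, Theorem 3.1].

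**Theorem 3.1 (KM-stationarity of local solutions).** *Let $\bar x$ be an upper-level regular local optimal solution of $(P_p)$. Assume that:*

(i) *$S_p$ is inner semicompact at $\bar x$;*

(ii) *$(\bar x,y)$ is lower-level regular for every $y\in S(\bar x)$;*

(iii) *for every $y\in S_p(\bar x)$, condition $(A_1^o)$ and at least one of $(A_2^o)$ and $(B)$ hold at $(\bar x,y)$.*

*Then there are $\alpha\in\mathbb R^k$ and, for $s,t=1,\dots,n+1$, points $y_s\in S_p(\bar x)$ and $z_t\in S(\bar x)$, vectors $\beta_s,\gamma_t\in\mathbb R^p$, and numbers $\lambda_s,v_s,w_t$ such that*

$$\begin{aligned}
&\sum_{s=1}^{n+1}v_s\big(\nabla_xF(\bar x,y_s)+\lambda_s\nabla_xf(\bar x,y_s)+\nabla_xg(\bar x,y_s)^\top\beta_s\big)\\
&\quad-\Big(\sum_{s=1}^{n+1}v_s\lambda_s\Big)\sum_{t=1}^{n+1}w_t\big(\nabla_xf(\bar x,z_t)+\nabla_xg(\bar x,z_t)^\top\gamma_t\big)+\nabla G(\bar x)^\top\alpha=0
\end{aligned} \tag{3.1}$$

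*and, for all $s$ and $t$,*

$$\nabla_yF(\bar x,y_s)+\lambda_s\nabla_yf(\bar x,y_s)+\nabla_yg(\bar x,y_s)^\top\beta_s=0, \tag{3.2}$$

$$\lambda_s\le0,\qquad\beta_s\le0,\qquad\beta_s^\top g(\bar x,y_s)=0, \tag{3.3}$$

$$\nabla_yf(\bar x,z_t)+\nabla_yg(\bar x,z_t)^\top\gamma_t=0,\qquad\gamma_t\ge0,\qquad\gamma_t^\top g(\bar x,z_t)=0, \tag{3.4}$$

$$\alpha\ge0,\qquad\alpha^\top G(\bar x)=0, \tag{3.5}$$

$$v_s\ge0,\qquad w_t\ge0,\qquad\sum_{s=1}^{n+1}v_s=\sum_{t=1}^{n+1}w_t=1. \tag{3.6}$$

*One can moreover take $\lambda_1=\dots=\lambda_{n+1}$, and $z_s=y_s$ and $w_s=v_s$ for all $s$.*

**Proof.** *Step 1: condition $(B)$ holds for every $y\in S_p(\bar x)$.*

The function $\varphi$ is Lipschitz continuous on $X$ near $\bar x$. Otherwise there are $x_j,x_j'\to\bar x$ in $X$ with $\varphi(x_j')-\varphi(x_j)>j\|x_j'-x_j\|$. By (i), some points $y_j\in S_p(x_j)$ converge along a subsequence, and we get a contradiction with (2.3).

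By (2.2), $\bar x$ lies in the closure of $\operatorname{int}X$. Rademacher's theorem therefore gives points $x_j\to\bar x$ in $\operatorname{int}X$ at which $\varphi$ is differentiable, with bounded gradients. Any cluster point $x^*$ of $-\nabla\varphi(x_j)$ belongs to $\partial(-\varphi)(\bar x)$.

Now let $(A_2^o)$ hold at $(\bar x,y)$. The set $\Lambda_f(y)$ is nonempty by (F1). Taking $\lambda=1$ and an arbitrary $\beta\in\Lambda_f(y)$ in $(A_2^o)$ gives $D_f(y)=\{-x^*\}$, which proves $(B)$.

From now on we write $D_f(y)=\{q(y)\}$ for $y\in S_p(\bar x)$. Apply Lemma 2.1 with $h=f$, the constant sequence $(\bar x,y)$, and any $c>\langle q(y),d\rangle$. It shows that

$$\varphi(\bar x+t_jd_j)\le\varphi(\bar x)+t_j\langle q(y),d\rangle+o(t_j)\quad\text{whenever }y\in S_p(\bar x),\ t_j\to0^+,\ d_j\to d. \tag{3.7}$$

*Step 2: the optimality gap is an exact penalty at $\bar x$.*

Put $r(z):=f(\bar x,z)-\varphi(\bar x)$. On $K(\bar x)$ this function is nonnegative and vanishes exactly on $S(\bar x)$. We claim that for every $\rho>0$ there is $\kappa>0$ with

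$$F(\bar x,z)-\kappa r(z)\le\varphi_p(\bar x)\quad\text{for all }z\in K(\bar x)\cap\rho\mathbb B. \tag{3.8}$$

Suppose not. Then for each positive integer $j$ the function

$$\Phi_j(z):=F(\bar x,z)-\varphi_p(\bar x)-\operatorname{dist}(z,\rho\mathbb B)-j\,r(z)$$

has a positive maximum on the compact set $C:=K(\bar x)\cap(\rho+1)\mathbb B$, attained at some $y_j$. Since $\Phi_j\le0$ on $S(\bar x)$, we have $t_j:=r(y_j)>0$. Positivity of the maximum also shows that $jt_j$ is bounded, so $t_j\to0$.

Pass to a subsequence with $y_j\to y$. Then $y\in S(\bar x)$ and

$$0\ge F(\bar x,y)-\varphi_p(\bar x)\ge\operatorname{dist}(y,\rho\mathbb B).$$

Hence $y\in S_p(\bar x)\cap\rho\mathbb B$.

We now halve the gap of $y_j$ by a move of length $O(t_j)$. Since $(\bar x,y_j)\in\Xi(t_j)$, condition $(A_1^o)$ gives, for large $j$, points $(x_j,z_j)\in\operatorname{gph}S$ within distance $\ell t_j$ of $(\bar x,y_j)$. Write $x_j=\bar x+t_jd_j$ and pass to a subsequence with $d_j\to d$.

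Apply Lemma 2.1 to the points $(x_j,z_j)$, with $h=f$, directions $-d_j\to-d$, and $c=\frac14-\langle q(y),d\rangle$. For large $j$ we obtain $y_j':=z_j+t_je\in K(\bar x)$ with

$$r(y_j')<\varphi(x_j)-\varphi(\bar x)-t_j\langle q(y),d\rangle+\tfrac14t_j\le\tfrac12t_j,$$

where the last inequality comes from (3.7). Also $\|y_j'-y_j\|\le(\ell+\|e\|)t_j$. Thus $y_j'\to y\in\rho\mathbb B$, and so $y_j'\in C$ for large $j$.

Let $L$ be a Lipschitz constant of $F(\bar x,\cdot)-\operatorname{dist}(\cdot,\rho\mathbb B)$ on $(\rho+1)\mathbb B$. Then for large $j$

$$\Phi_j(y_j')-\Phi_j(y_j)\ge\Big(\frac j2-L(\ell+\|e\|)\Big)t_j>0.$$

This contradicts the choice of $y_j$ and proves (3.8).

*Step 3: separation.*

By (i) there is $R>0$ such that $S_p(x)\cap R\mathbb B\ne\emptyset$ for all $x\in X$ near $\bar x$. Indeed, otherwise we could find $x_j\to\bar x$ in $X$ with $S_p(x_j)\cap j\mathbb B=\emptyset$. The set $Y:=S_p(\bar x)\cap R\mathbb B$ is nonempty and compact.

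Take $\kappa$ from Step 2 for $\rho=R+1$, and put $h:=\kappa f-F$. Then (3.8) reads

$$h(\bar x,z)\ge\kappa\varphi(\bar x)-\varphi_p(\bar x)\quad\text{for all }z\in K(\bar x)\cap(R+1)\mathbb B, \tag{3.9}$$

with equality on $Y$. Each point of $Y$ is therefore a local minimizer of $h(\bar x,\cdot)$ on $K(\bar x)$. Define

$$M:=\bigcup_{y\in Y}\big(D_h(y)-\kappa D_f(y)\big),\qquad N:=\{\nabla G(\bar x)^\top\alpha\mid\alpha\ge0,\ \alpha^\top G(\bar x)=0\}.$$

By (F1) and (F2), $M$ is nonempty and compact. The convex cone $N$ is finitely generated and hence closed. We claim that $N$ meets the convex hull of $M$.

Suppose not. Strict separation gives $d$ and $\varepsilon>0$ with $\langle\cdot,d\rangle>\varepsilon$ on $M$ and $\langle\cdot,d\rangle\le0$ on $N$. After adding a small positive multiple of $d^0$, we may assume that $d$ also satisfies (2.2).

Let $t_j\to0^+$ and $x_j:=\bar x+t_jd$. For large $j$ we have $x_j\in X$ and $\varphi_p(x_j)\ge\varphi_p(\bar x)$. Choose $y_j\in S_p(x_j)\cap R\mathbb B$ and pass to a subsequence with $y_j\to y$. Then $y\in S(\bar x)$ by Lemma 2.2, and $F(\bar x,y)=\lim\varphi_p(x_j)\ge\varphi_p(\bar x)$. Hence $y\in Y$.

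The choice of $d$ now gives

$$\langle\xi,-d\rangle<c:=-\kappa\langle q(y),d\rangle-\varepsilon\quad\text{for all }\xi\in D_h(y).$$

Apply Lemma 2.1 to the points $(x_j,y_j)$ in the direction $-d$. For large $j$ we obtain $y_j+t_je\in K(\bar x)\cap(R+1)\mathbb B$ and, using (3.7),

$$\begin{aligned}
h(\bar x,y_j+t_je)&<\kappa\big(\varphi(x_j)-t_j\langle q(y),d\rangle\big)-\varphi_p(x_j)-\varepsilon t_j\\
&\le\kappa\varphi(\bar x)-\varphi_p(\bar x)-\varepsilon t_j+o(t_j).
\end{aligned}$$

This contradicts (3.9) and proves the claim.

By Carathéodory's theorem there are $\alpha$ satisfying (3.5), convex weights $v_s$, points $y_s\in Y$, and multipliers $u_s\in\Lambda_h(y_s)$ and $\gamma_s\in\Lambda_f(y_s)$ such that

$$\nabla G(\bar x)^\top\alpha=\sum_{s=1}^{n+1}v_s\Big[\kappa\nabla_xf-\nabla_xF+\nabla_xg^\top u_s-\kappa\big(\nabla_xf+\nabla_xg^\top\gamma_s\big)\Big](\bar x,y_s).$$

Set $\lambda_s:=-\kappa$, $\beta_s:=-u_s$, $z_s:=y_s$ and $w_s:=v_s$. The last identity becomes (3.1). The inclusion $u_s\in\Lambda_h(y_s)$ gives (3.2) and (3.3), the inclusion $\gamma_s\in\Lambda_f(y_s)$ gives (3.4), and (3.6) holds by the choice of the weights. □

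In [3, Corollary 3.2] the inner convex combination in (3.1) is removed under the additional assumption that $f$ and all $g_i$ are convex in $(x,y)$. That assumption is not needed.

**Corollary 3.2 (a single convex combination).** *Under the assumptions of Theorem 3.1, conditions (3.2)–(3.6) can be satisfied with $z_s=y_s$, $w_s=v_s$ and a common value $\lambda_s=\lambda$, together with*

$$\sum_{s=1}^{n+1}v_s\Big(\nabla_xF(\bar x,y_s)+\nabla_xg(\bar x,y_s)^\top(\beta_s-\lambda\gamma_s)\Big)+\nabla G(\bar x)^\top\alpha=0.$$

**Proof.** With the choices in the last sentence of Theorem 3.1, the terms containing $\nabla_xf$ cancel in (3.1). □

Under $(B)$, the theorem also covers problems in which $\varphi_p$ is not Lipschitz continuous around the solution.

**Example 3.3 (a discontinuous two-level value function).** Let $x=(a,b)\in X=\mathbb R^2$, $y\in\mathbb R$, and

$$F=-ay+(1+y)b^2,\qquad f=ay-y^2,\qquad g=y^2-1.$$

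Then $\varphi(x)=-1-|a|$, and $S(x)$ equals $\{1\}$, $\{-1,1\}$ or $\{-1\}$ according as $a<0$, $a=0$ or $a>0$. Hence

$$\varphi_p(x)=\begin{cases}|a|+2b^2&\text{if }a\le0,\\ a&\text{if }a>0.\end{cases}$$

The origin minimizes $\varphi_p$, and $\varphi_p$ is discontinuous at every point $(0,b)$ with $b\neq0$.

At $\bar x=0$ we have $S_p(\bar x)=\{-1,1\}$. Upper-level regularity, (i), (ii) and $(B)$ are immediate. For $y\in[0,1]$,

$$f(x,y)-\varphi(x)=ay+|a|+1-y^2\ge\max\{a,0\}+1-y\ge\operatorname{dist}\big((x,y),\operatorname{gph}S\big).$$

This gives $(A_1^o)$ at $y=1$, and the symmetry $(a,y)\mapsto(-a,-y)$ of the lower level gives it at $y=-1$. So Theorem 3.1 applies. By contrast, $(A_2^o)$ cannot hold at both points: Step 1 would then force $D_f(1)=D_f(-1)$, whereas $D_f(\pm1)=\{(\pm1,0)\}$.

## 4 Concluding Remarks

The proof shows what each qualification condition contributes. Calmness moves an almost optimal response onto the graph of $S$, possibly changing the parameter. Condition $(B)$ then allows a return to $\bar x$ while the optimality gap stays an arbitrarily small fraction of its original size. Together they give the exact penalty (3.8), after which the problem can be handled like an ordinary minimax problem.

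We have treated only the value function approach under inner semicompactness. Our argument does not reprove the sensitivity results of [2, 4], which are of independent interest. Nor does it address the KN-, M-, C- and S-type conditions or the upper subdifferential conditions of [3].

## References

[1] A. Aboussoror and A. Mansouri, *Weak linear bilevel programming problems: existence of solutions via a penalty method*, J. Math. Anal. Appl. **304** (2005), 399–408.

[2] S. Dempe, B.S. Mordukhovich and A.B. Zemkoho, *Sensitivity analysis for two-level value functions with applications to bilevel programming*, SIAM J. Optim. **22** (2012), 1309–1343.

[3] S. Dempe, B.S. Mordukhovich and A.B. Zemkoho, *Necessary optimality conditions in pessimistic bilevel programming*, Optimization **63** (2014), 505–533. Theorem numbers follow Preprint 2012-01, TU Bergakademie Freiberg.

[4] S. Dempe, B.S. Mordukhovich and A.B. Zemkoho, *Two-level value function approach to nonsmooth optimistic and pessimistic bilevel programs*, arXiv:1711.11127.

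[5] J. Gauvin and F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Program. Study **19** (1982), 101–119.

[6] H.Th. Jongen, J.-J. Rückmann and O. Stein, *Generalized semi-infinite optimization: a first order optimality condition and examples*, Math. Program. **83** (1998), 145–158.

[7] P. Loridan and J. Morgan, *Weak via strong Stackelberg problem: new results*, J. Glob. Optim. **8** (1996), 263–287.

[8] O. Stein and A. Zemkoho, *A true single-level reformulation for pessimistic bilevel optimization*, arXiv:2609.38014, 2026.

[9] Z. Yang, R. Jiang and M.-C. Yue, *Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions*, arXiv:2612.13051, 2026.

[10] J.J. Ye and D.L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization **33** (1995), 9–27.
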